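# Four Regimes of Interpolant Size for Propositional Prioritized Circumscription

Claude

*Autonomous unpublished manuscript*

## Abstract

Amir's interpolation theorem for circumscription replaces one of two propositional theories that share $k$ atoms by a formula over those atoms, that is, by $2^k$ bits. It requires that the replaced theory have no fixed atoms and no minimized atoms of its own, and it leaves the prioritized case open. We drop both requirements, allow partially ordered priorities, and let an interpolant be any string that the two sides check separately.

For every hereditary class of priority orders and every $k\ge2$, the worst-case size of an interpolant is constant, polynomial, exponential in a polynomial, or doubly exponential in the number $n$ of minimized atoms. Four explicit patterns in the orders decide which case occurs. With $L$ priority levels and fixed $k\geq 2$, the size is $\Theta(L^{2^k-2})$ bits, even without fixed atoms. With orders of fixed width $w\ge2$, it is $2^{\Theta(2^kn^{w-1})}$ bits. All bounds are unconditional.

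## 1 Introduction

Craig's theorem [Craig, 1957] limits what one theory has to tell another. If two propositional theories share $k$ atoms, then one formula over these atoms, or $2^k$ bits, carries everything that the second contributes to queries about the first.

Amir [2002] proved that the same holds for parallel circumscription, provided that the second theory has no fixed atoms and no minimized atoms of its own. Among his open questions is whether better interpolation theorems hold in the presence of priorities.

In this paper we determine how far such a theorem can go when each theory has its own minimized, varied and fixed atoms. We put no restriction on the form of an interpolant. It may depend on both theories and on the query, as long as each side can check it alone (Definition 3.2). Our lower bounds therefore apply to every language in which one might write it.

Our main theorem (Theorem 3.9) concerns classes of priority orders that are closed under suborders and contain a nonempty order. Every such class has one of four types. For $k\ge2$ shared atoms and at most $n$ minimized atoms, $n$ large, the worst-case sizes are as follows.

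| Type | Example | Bits in an interpolant |
|---|---|---|
| 1 | no priorities | $2^{\Theta(2^k)}$ |
| 2 | linear orders, priority levels | $n^{\Theta(2^k)}$ |
| 3 | two independent chains | between $2^{\Omega(2^kn)}$ and $2^{2^kn^{O(1)}}$ |
| 4 | forests, such as specificity hierarchies | $2^{2^k2^{\Theta(n)}}$ |

For brave entailment, the sizes are the logarithms of these.

For $L$ priority levels we find the exact exponent: $\Theta(L^{2^k-2})$ bits for fixed $k\ge2$ (Theorem 4.1). This lower bound uses no fixed atoms. So if Amir's first requirement on the minimized atoms is waived, no language that depends only on the shared atoms contains all the interpolants, even when there are just two shared atoms.

Within type 3, orders of fixed width $w\geq2$ need $2^{\Theta(2^kn^{w-1})}$ bits (Theorem 5.1). The exponent of $n$ need not be an integer: every real number in $[1,3/2]\cup[2,\infty)$ occurs for some class (Theorem 5.2).

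We measure size against $k$ and the priority order. We make no claim about size relative to the length of the theories, or about running time. Relative to length, superpolynomial lower bounds are known only conditionally even for classical logic [Koopmann et al., 2025].

Later work on nonmonotonic interpolation has concentrated on existence. Gabbay and Schlechta [2009] give product conditions on preference relations, Gabbay et al. [2011] treat equilibrium logic, and Wang et al. [2015] study forgetting in circumscription. The closest quantitative results concern parallel circumscription. It is tractable on bounded treewidth [Gottlob et al., 2010], with a doubly exponential dependence on the width that is conditionally optimal [Lampis et al., 2018]. Type 1 is the expected counterpart of those results. We know of no earlier size bounds under priorities, and the other three types are not predicted by the complexity of inference, which priority levels leave unchanged [Cadoli et al., 2005].

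Three of our tools are borrowed. The records of Lemma 3.7 adapt the tables of models and countermodels of Jakl et al. [2009]. The last step of Lemma 3.8 is the fooling-set argument for set disjointness [Kushilevitz and Nisan, 1997]. Three of our four patterns are the unavoidable submatrices of Ding et al. [1996].

## 2 Logical Preliminaries

All theories are propositional, over finite sets of atoms. We write $L(T)$ for the atoms of $T$ and $\mathcal L(V)$ for the formulae over $V$. An assignment is identified with its set of true atoms. We put $[m]=\{1,\dots,m\}$ and take logarithms to base 2.

An *order* is a finite strict partial order, and suborders are induced. A class of orders is *hereditary* if it is closed under isomorphism and suborders. We use Ramsey's theorem for pairs, and Dilworth's theorem that an order of width $w$ can be partitioned into $w$ chains.

Our starting point is the following result, in which $P$ is minimized in parallel and $Q$ varies.

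**Theorem 2.1** ([Amir, 2002], Theorem 3.10, propositional case). *Suppose that $P\subseteq L(T_1)$ and $L(T_2)\subseteq P\cup Q$. Let $\gamma$ be equivalent to the set of consequences of $T_2$ over $L(T_1)\cap L(T_2)$. Then, for every $\varphi$ over $L(T_1)$,*
$$Circ[T_1\cup T_2;P;Q]\models\varphi\iff Circ[T_1\cup\gamma;P;Q]\models\varphi .$$

We also need two standard facts about grids under the coordinatewise order (see [Moshkovitz and Shapira, 2014]).

**Lemma 2.2.** *Let $w\ge2$. The grid $[m]^w$ has an antichain of at least $m^{w-1}/w$ vectors. It has at most $2^{2m^{w-1}}$ down-sets, and equally many up-sets.*

**Proof.** Vectors with the same coordinate sum form an antichain, and there are at most $wm$ sums. Fixing the last $w-2$ coordinates cuts a down-set into $m^{w-2}$ down-sets of $[m]^2$. Each of these is determined by a lattice path of $2m$ steps. ∎

## 3 Prioritized Circumscription

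### 3.1 Priorities and Interpolants: Overview

A *policy* divides the atoms into minimized, varied and fixed ones, and gives a *priority order* $\Pi=(P,\succ)$ on the minimized ones. We read $p\succ p'$ as "$p$ is above $p'$", meaning that it has higher priority. The *shadow* of $B\subseteq P$ is
$${\downarrow}B=\{p\in P: b\succ p\text{ for some }b\in B\}.$$

**Definition 3.1.** A *change* is a pair $(B,W)$ of subsets of $P$. It is *good* if $B\ne\emptyset$ and $W\subseteq{\downarrow}B$. The change from $M$ to $M'$ is
$$\big((M\setminus M')\cap P,\ (M'\setminus M)\cap P\big).$$
A model $M$ of $T$ is *minimal* if there is no model $M'$ of $T$ that agrees with $M$ on the fixed atoms and is reached from $M$ by a good change. We write $Circ[T]\models\varphi$ if all minimal models of $T$ satisfy $\varphi$.

This is the propositional case of the semantics of Grosof [1991] and Bonatti et al. [2009]. It gives parallel circumscription when $\succ$ is empty, and the prioritized circumscription of Lifschitz [1985] when $P$ is divided into levels.

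Changes are added componentwise: $(B,W)+(B',W')=(B\cup B',W\cup W')$. For example, suppose that the only priorities are $a\succ b$ and $a'\succ b'$. Neither $(\{a'\},\{b\})$ nor $(\{a\},\{b'\})$ is good, but their sum is. Two theories can thus jointly improve a model that neither can improve alone.

An *interface* consists of two finite sets of atoms $V_1,V_2$ and a policy on their union. The *shared* atoms are $S=V_1\cap V_2$.

**Definition 3.2.** An *interpolation scheme* for an interface is a finite set $\Gamma$ together with two arbitrary relations, written $T_2\rhd\gamma$ and $(T_1,\gamma)\rhd\varphi$, such that
$$Circ[T_1\cup T_2]\models\varphi\iff\text{some }\gamma\in\Gamma\text{ satisfies }T_2\rhd\gamma\text{ and }(T_1,\gamma)\rhd\varphi$$
for all $T_1\subseteq\mathcal L(V_1)$, $T_2\subseteq\mathcal L(V_2)$ and $\varphi\in\mathcal L(V_1)$. Its *size* is $\log|\Gamma|$. A *brave* scheme is defined in the same way, with "some minimal model of $T_1\cup T_2$ satisfies $\varphi$" on the left.

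The direction from right to left says that an interpolant certifies the entailment. Without it, a one-element $\Gamma$ would always do. Under its hypotheses, Theorem 2.1 gives a scheme of size $2^{|S|}$.

Let $\iota(\Pi,k)$ be the least size of a scheme, maximized over the interfaces with priority order $\Pi$ and $|S|=k$. Let $\iota^b(\Pi,k)$ be the same quantity for brave schemes. For a class $\mathcal C$, the values $\iota_{\mathcal C}(n,k)$ and $\iota^b_{\mathcal C}(n,k)$ are the maxima over the orders in $\mathcal C$ with at most $n$ elements.

### 3.2 Order Theory

**Definition 3.3.** Let $m\ge2$. Atoms $a_i,b_i$ ($i\in[m]$) form

- a *matching* of length $m$ if $a_i\succ b_j\iff i=j$;
- a *crown* of length $m$ if $a_i\succ b_j\iff i\ne j$;
- a *ladder* of length $m$ if $a_i\succ b_j\iff i\le j$.

Quadruples $(a_i,b_i,a'_i,b'_i)$, $i\in[m]$, form a *swap* of length $m$ if
$$a_i\succ b_i,\qquad a'_i\succ b'_i,\qquad a_i\not\succ b'_i,\qquad a'_i\not\succ b_i,$$
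and if $a_j\not\succ b_i$ and $a'_j\not\succ b'_i$ whenever $j>i$.

A class has *type 4* if its orders contain arbitrarily long matchings. Otherwise, it has *type 3* if they contain arbitrarily long crowns or swaps. Otherwise, it has *type 2* if they contain arbitrarily long ladders. Otherwise, it has *type 1*.

Two long incomparable chains contain a long swap. So does a long stack of copies of the four-atom example above, with each copy lying entirely above the next. A matching of length $2h$ contains the swap $(a_i,b_i,a_{h+i},b_{h+i})$ of length $h$.

In each pattern, every one of the two or four sequences is injective. Atoms with the same index are distinct, by transitivity and irreflexivity. Each index therefore shares an atom with at most 12 others, and a pattern of length $13m$ contains one of length $m$ whose atoms are all distinct. Consequently, if a pattern is unbounded in a hereditary class, then for every $m$ it occurs with length $m$, on distinct atoms, in a member with at most $4m$ elements.

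A change $\beta$ *completes* a set $\mathcal A$ of changes if $\alpha+\beta$ is good for some $\alpha\in\mathcal A$. Two sets of changes, or two single changes, are *equivalent* if the same changes complete them. We write

- $q(\Pi)$ for the number of equivalence classes of sets of changes;
- $\mathcal D(\Pi)$ for the family of all shadows, which is closed under union;
- $\pi(\Pi)$ for the number of pairs $D\subseteq D'$ in $\mathcal D(\Pi)$.

A *diagonal* of length $m$ consists of changes $\alpha_i,\beta_i$ ($i\in[m]$) such that $\alpha_i+\beta_j$ is good iff $i=j$.

Our first lemma says that, without long crowns and swaps, only a few atoms of a change matter.

**Lemma 3.4.** *Let $h\geq2$.*

1. *If $\Pi$ has no matching of length $h$, then every $B$ has a subset of fewer than $h$ atoms with the same shadow.*
2. *There is $d_0=d_0(h)$ such that, if $\Pi$ has no crown and no swap of length $h$, then every change is equivalent to one whose components have at most $d_0$ atoms each.*

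**Proof.** (1) Take a minimal subset with the same shadow. Each of its atoms is above some atom that none of the others is above. If it had $h$ or more atoms, this would give a matching of length $h$.

(2) Let $(B,W)$ be a change. There is no matching of length $2h$, so by (1) we may replace $B$ by fewer than $2h$ of its atoms. We keep at least one atom if $B\ne\emptyset$.

Next, replace $W$ by a minimal subset $\{x_1,\dots,x_m\}$ such that every shadow containing this subset contains $W$. Both replacements preserve equivalence. It remains to bound $m$.

By minimality, for each $i$ there is a shadow ${\downarrow}B_i$ that contains every $x_j$ with $j\ne i$, but not $x_i$. By (1) we can write $B_i$ as a list of length $2h$, with repetitions. Colour each pair $i<j$ by two sets: the positions in $B_i$ that are above $x_j$, and the positions in $B_j$ that are above $x_i$. Both sets are nonempty.

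If $m$ is large in terms of $h$, Ramsey's theorem gives $2h+1$ homogeneous indices, which we renumber $1,\dots,2h+1$. If the two sets of positions meet, a common position yields a crown. If they are disjoint, choosing one position from each gives $y_i,y'_i\in B_i$ with
$$y_i\succ x_j\iff j>i,\qquad y'_i\succ x_j\iff j<i.$$
Then $(y_{h+t},\,x_{h+t+1},\,y'_{h+2-t},\,x_{h+1-t})$, for $t\in[h]$, is a swap. Both outcomes are excluded. ∎

The next lemma is responsible for the gap between types 2 and 3.

**Lemma 3.5.** *For $h\geq 2$ there is $d=d(h)$ such that an order with no crown and no swap of length $h$ has no diagonal longer than $d$.*

**Proof.** Take a long diagonal $\alpha_i=(B_i,W_i)$, $\beta_i=(B'_i,W'_i)$. By Lemma 3.4 we may assume that all these sets have at most $d_0$ atoms.

For each $i$, one of $B_i,B'_i$ is nonempty. After discarding at most half of the indices, either all $B_i$ or all $B'_i$ are nonempty. For $i\ne j$, the sum $\alpha_i+\beta_j$ therefore has an *uncovered* atom, that is, a member of $W_i\cup W'_j$ outside ${\downarrow}(B_i\cup B'_j)$.

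List the four sets of each index. Colour each pair $i<j$ by the lengths of its eight lists and by the relation $\succ$ among all their entries. The number of colours depends only on $h$. Ramsey's theorem gives $2h$ homogeneous indices, which we renumber $1,\dots,2h$. One list position now supplies an uncovered atom of $\alpha_i+\beta_j$ for all $i<j$, and one position supplies an uncovered atom for all $i>j$.

Consider either position, and let $x_i$ be its entry at index $i$. Suppose that $x_i\in W_i$. By homogeneity, $x_i\notin{\downarrow}B_i$ for all $i$. Since $\alpha_i+\beta_i$ is good, some $y_i\in B'_i$ is above $x_i$. Moreover, $x_i\notin{\downarrow}B'_j$ holds either for all $j>i$ or for all $j<i$. We call the position *forward* in the first case and *backward* in the second. If $x_i\in W'_i$, the same holds with primed and unprimed sets exchanged.

The position obtained from $i<j$ is forward if it lies in $W$, and backward if it lies in $W'$. For the position obtained from $i>j$, the opposite holds. Write $x_i,y_i$ and $x'_i,y'_i$ for the atoms given by the two positions. There are two cases.

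*Both positions lie in $W$, or both lie in $W'$.* Their directions are then opposite, say $x$ forward and $x'$ backward. The atoms $y_j,y'_j$ belong to the same set. Neither is above $x_i$ for $i<j$, and neither is above $x'_i$ for $i>j$. Hence $(y_t,\,x_t,\,y'_{2h+1-t},\,x'_{2h+1-t})$, for $t\in[h]$, is a swap.

*One position lies in $W$ and the other in $W'$.* Their directions then agree. Reversing the indices if necessary, we make both forward. Say $x_i\in W_i$ and $x'_i\in W'_i$, so that $y_i\in B'_i$ and $y'_i\in B_i$. As $x_i\notin{\downarrow}B_i$ and $x'_i\notin{\downarrow}B'_i$, we have $y'_i\not\succ x_i$ and $y_i\not\succ x'_i$. Hence $(y_i,x_i,y'_i,x'_i)$, for $i\in[h]$, is a swap.

Both cases contradict the hypothesis. ∎

We can now count the equivalence classes.

**Lemma 3.6.** *Every order satisfies $\log q(\Pi)\le2\pi(\Pi)$. For the $n$-element members of a class of type 1, 2, 3 or 4, the value $\log q(\Pi)$ is at most $O(1)$, $O(\log n)$, $n^{O(1)}$ or $2\cdot4^n$, respectively.*

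**Proof.** Given $\mathcal A$, store two bits for each pair $D\subseteq D'$ of shadows. The first says whether some $(B,W)\in\mathcal A$ has ${\downarrow}B=D$ and $W\subseteq D'$. The second says whether there is such a member with $B\ne\emptyset$.

A change $(B',W')$ completes $\mathcal A$ iff, for some shadow $D$ with $W'\subseteq D\cup{\downarrow}B'$, the appropriate bit of the pair $(D,\,D\cup{\downarrow}B')$ is set. The appropriate bit is the second if $B'=\emptyset$, and the first otherwise. So the bits determine the class of $\mathcal A$, and $\log q\le2\pi\le2|\mathcal D|^2$.

*Types 4 and 3.* We always have $|\mathcal D|\le2^n$. If there is no matching of length $h$, then $|\mathcal D|\le(n+1)^h$ by Lemma 3.4(1).

*Type 2.* Let $\{\alpha_1,\dots,\alpha_m\}$ be a minimal subset of $\mathcal A$ that is equivalent to $\mathcal A$. For each $i$, some $\beta_i$ completes $\alpha_i$ and no other $\alpha_j$. These changes form a diagonal, so $m\le d$ by Lemma 3.5. By Lemma 3.4(2), each $\alpha_i$ is equivalent to one of at most $(n+1)^{2d_0}$ changes. Thus $q\le\big((n+1)^{2d_0}+1\big)^d$.

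*Type 1.* By Dilworth's theorem, it suffices to bound the antichains and the chains of $\mathcal D$ under inclusion. An antichain ${\downarrow}B_1,\dots,{\downarrow}B_m$ with $m\geq2$ gives the diagonal $\alpha_i=(B_i,\emptyset)$, $\beta_j=(\emptyset,{\downarrow}B_j)$. Hence $m\le d$.

Given a chain ${\downarrow}B_0\subsetneq\dots\subsetneq{\downarrow}B_m$, choose $b_i\in{\downarrow}B_i\setminus{\downarrow}B_{i-1}$ and $a_i\in B_i$ above it. Then $a_i\not\succ b_j$ for $j>i$. Colour each pair $j<i$ by whether $a_i\succ b_j$. A homogeneous set is a matching, or a ladder with its indices reversed. So $m$ is bounded as well. ∎

### 3.3 Interpolation in Prioritized Circumscription

The classification rests on two more lemmas. The first builds an interpolant from equivalence classes of changes.

**Lemma 3.7.** *Both $\log\iota(\Pi,k)$ and $\iota^b(\Pi,k)$ are at most $k+2^k\log q(\Pi)$.*

**Proof.** Let $M\subseteq V_2$ be a model of $T_2$ and let $s\subseteq S$. Consider the models $M'$ of $T_2$ that agree with $M$ on the fixed atoms and have $M'\cap S=s$. Let $\mathcal A(M,s)$ be the set of changes from $M$ to these models, restricted to $P\setminus V_1$.

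The *record* of $M$ consists of $M\cap S$ and the equivalence classes of the $2^k$ sets $\mathcal A(M,s)$. There are at most $2^kq^{2^k}$ possible records.

Let $K\subseteq V_1$ be a model of $T_1$ with $K\cap S=M\cap S$. The model $K\cup M$ of $T_1\cup T_2$ fails to be minimal iff

> $(*)$ for some model $K'\subseteq V_1$ of $T_1$ that agrees with $K$ on the fixed atoms, the change from $K$ to $K'$ completes $\mathcal A(M,K'\cap S)$.

This condition depends on $T_2$ and $M$ only through the record of $M$.

For a brave scheme, let $\Gamma$ be the set of possible records. Put $T_2\rhd\gamma$ if $\gamma$ is the record of a model of $T_2$. Put $(T_1,\gamma)\rhd\varphi$ if some model $K$ of $T_1\cup\{\varphi\}$ agrees with $\gamma$ on $S$ and makes $(*)$ false.

For an ordinary scheme, let the interpolant of $T_2$ be the set of records of all its models. It determines whether some minimal model satisfies $\neg\varphi$, and it takes one bit per possible record. ∎

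The second lemma turns patterns into pairs of theories that need different interpolants. Call changes $\alpha_i,\beta_j$ *separated* if no atom occurs both in an $\alpha$ and in a $\beta$, and no atom occurs both in a first and in a second component.

**Lemma 3.8.** *Let $k\ge2$ and $N=2^k-1$. Both $\log\iota(\Pi,k)$ and $\iota^b(\Pi,k)$ are at least*

1. *$Nm/2$, if $\Pi$ has a separated diagonal of length $m$;*
2. *$\log(m^{N-1}/N)$, if $\Pi$ has a ladder of length $m$ on distinct atoms.*

**Proof.** In each case we find separated changes $\alpha_i,\beta_j$ ($i,j\in[m]$) and sets $X_t,Y_t\subseteq[N]\times[m]$ ($t\in[r]$) such that
$$t\ne u\iff\alpha_i+\beta_j\text{ is good for some }s\text{ and some }(s,i)\in X_t,\ (s,j)\in Y_u.\tag{1}$$

In case 1, use the diagonal. Let $X_t$ range over the subsets of size $\lfloor Nm/2\rfloor$, and let $Y_t$ be the complement of $X_t$. The right side of (1) says that $X_t\not\subseteq X_u$, so (1) holds. Here $r=\binom{Nm}{\lfloor Nm/2\rfloor}\ge2^{Nm/2}$.

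In case 2, put $\alpha_i=(\{a_i\},\emptyset)$ and $\beta_j=(\emptyset,\{b_j\})$. Their sum is good iff $i\le j$. Let $t$ range over an antichain of $r\ge m^{N-1}/N$ vectors in $[m]^N$, and put
$$X_t=\{(s,t_s):s\in[N]\},\qquad Y_t=\{(s,j):j<t_s\}.$$
The right side of (1) says that $t_s<u_s$ for some $s$. On an antichain this is equivalent to $t\ne u$.

We now build the interface.

- The $k$ shared atoms are varied. We read their values as an *address* in $\{0,\dots,N\}$.
- The atoms of the $\alpha_i$ belong to $V_2$. All other minimized atoms belong to $V_1$.
- Each side has private fixed atoms that encode an *index* in $[r]$.

The *base* assignment to $P$ makes an atom true iff it occurs in a first component of some $\alpha_i$ or $\beta_j$.

For $I\subseteq[r]$, let $T_2^I$ have exactly the following models. The index is some $t\in I$. Either the address is $0$ and the minimized atoms of $V_2$ have their base values, or, for some $(s,i)\in X_t$, the address is $s$ and the base values are changed by $\alpha_i$. Define $T_1^J$ in the same way from the sets $Y_u$, $u\in J$, and the changes $\beta_j$. Let $\varphi$ say that the address is not $0$.

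The theory $T_1^J\cup T_2^I$ has one model with address $0$ for each pair $(t,u)\in I\times J$. The other models with the same fixed atoms are reached from it by the changes $\alpha_i+\beta_j$ with $(s,i)\in X_t$ and $(s,j)\in Y_u$. By (1), it is minimal iff $t=u$. Therefore
$$Circ[T_1^J\cup T_2^I]\models\varphi\iff I\cap J=\emptyset .$$

Fix a scheme. For each $I$, choose an interpolant $\gamma_I$ for the instance with $J=[r]\setminus I$. If $\gamma_I=\gamma_{I'}$, this interpolant also certifies the two crossed instances. That gives $I\subseteq I'$ and $I'\subseteq I$. Hence $|\Gamma|\ge2^r$, and $\iota\ge r$.

For a brave scheme, use the query $\neg\varphi$ and the $r$ instances $I=J=\{t\}$. By the same crossing argument they need distinct interpolants, so $\iota^b\ge\log r$. ∎

**Theorem 3.9 (Interpolation for Prioritized Circumscription).** *Let $\mathcal C$ be a hereditary class with a nonempty member. There are constants $c,C>0$ such that the following holds for all $k\ge2$ and all $n$ that are large enough in terms of $\mathcal C$. Both $2^{-k}\log\iota_{\mathcal C}(n,k)$ and $2^{-k}\iota^b_{\mathcal C}(n,k)$ lie*

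1. *between $c$ and $C$, if $\mathcal C$ has type 1;*
2. *between $c\log n$ and $C\log n$, if $\mathcal C$ has type 2;*
3. *between $cn$ and $n^C$, if $\mathcal C$ has type 3;*
4. *between $2^{cn}$ and $2^{Cn}$, if $\mathcal C$ has type 4.*

**Proof.** The upper bounds follow from Lemmas 3.6 and 3.7. For the lower bounds we apply Lemma 3.8 to patterns on distinct atoms. As noted after Definition 3.3, an unbounded pattern is available with length $\lfloor n/4\rfloor$.

*Type 1.* For any atom $p$, the changes $(\{p\},\emptyset)$ and $(\emptyset,\emptyset)$ form a separated diagonal of length 1.

*Type 2.* Use a ladder of length $m=\lfloor n/4\rfloor\geq4$. Since $\log N\le N-1$,
$$\log(m^{N-1}/N)\ge\tfrac12(N-1)\log m\ge2^{k-2}\log m.$$

*Type 3.* A crown gives the separated diagonal
$$\alpha_i=(\{a_i\},\emptyset),\qquad\beta_j=(\emptyset,\{b_l:l\ne j\}).$$
A swap gives the separated diagonal
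$$\alpha_i=(\{a'_i\},\{b_i\}),\qquad\beta_j=(\{a_j\},\{b'_j\}).$$
In the latter, the sum is good for $i=j$, leaves $b_i$ uncovered for $i<j$, and leaves $b'_j$ uncovered for $i>j$.

*Type 4.* Take a matching of length $h=\lfloor n/4\rfloor$. For subsets $I,J\subseteq[h]$ of size $\lfloor h/2\rfloor$, put
$$\alpha_I=(\{a_i:i\in I\},\emptyset),\qquad\beta_J=(\emptyset,\{b_j:j\in J\}).$$
The sum is good iff $J\subseteq I$, that is, iff $I=J$. This is a separated diagonal of length $2^{\Omega(n)}$. ∎

In particular, for a hereditary class and $k\geq2$, the size of interpolants is bounded in terms of $k$ alone exactly in type 1. It is polynomial in $n$ for fixed $k$ exactly in types 1 and 2.

## 4 Priority Levels

In Lifschitz's prioritized circumscription, each minimized atom has a level in $[L]$, and $p\succ p'$ iff $p$ has the higher level. In this section we find the exact dependence on $L$, with no restriction on the number of atoms.

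**Theorem 4.1 (Interpolation for Priority Levels).** *Let $k\ge2$ and $L\ge4$. Every interface with $k$ shared atoms and at most $L$ levels has a scheme of size at most*
$$2^{k+1}(2L+2)^{2^k-2}.$$
*For some such interface without fixed atoms, every scheme has size at least*
$$2^{-k}(L-2)^{2^k-2}.$$

**Proof.** Give each change $\alpha=(B,W)$ a *value* $v(\alpha)$. The empty change has value $0$. Otherwise, let $\ell$ be the highest level that meets $B\cup W$. Put $v(\alpha)=-\ell$ if $W$ meets this level, and $v(\alpha)=\ell$ if it does not. Then $\alpha+\beta$ is good iff $v(\alpha)+v(\beta)>0$.

The class of a set of changes is thus determined by its largest value, which we take to be $-\infty$ for the empty set. There are $2L+2$ possibilities.

Return to the proof of Lemma 3.7, and let $s_0=M\cap S$. The set $\mathcal A(M,s_0)$ contains the empty change, so its largest value is at least $0$. If that value is positive, then $(*)$ holds with $K'=K$, and $M$ can be ignored. Every remaining record consists of $s_0$ and a vector in a grid of dimension $2^k-1$ and side $2L+2$.

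Increasing this vector preserves $(*)$. So, for each $s_0$, it is enough to give the up-set generated by the vectors of the models of $T_2$. By Lemma 2.2, this takes at most $2(2L+2)^{2^k-2}$ bits for each of the $2^k$ choices of $s_0$.

For the lower bound, put $a_i$ at level $L-i$ and $b_j$ at level $L-1-j$, for $i,j\in[L-2]$. This is a ladder of length $L-2$, so Lemma 3.8(2) gives the stated size.

We remove the fixed atoms from that construction by the device of de Kleer and Konolige [1989]. Minimize each fixed atom $x$ at level $L$, together with a new private atom $\bar x$ at level $L$, and add the axiom $\bar x\leftrightarrow\neg x$. Altering $x$ then switches on an atom of the top level, which no good change does. ∎

For example, two shared atoms require $\Theta(L^2)$ bits and three require $\Theta(L^6)$ bits.

The same bounds hold for the prioritized defaults of Brewka [1989]. There a theory consists of facts and of default formulae in $L$ levels. The models of its preferred subtheories are those whose sets of violated defaults are minimal level by level. Naming the violation of each default by a private minimized atom transfers the upper bound. Reading each minimized atom $p$ as the default $\neg p$ transfers the lower bound.

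## 5 Exponents of the Third Type

For type 3, Theorem 3.9 determines the dependence on $n$ only up to the degree of a polynomial. In this section we compute the degree for orders of bounded width, and then show that it takes continuum many values. As before, the bounds hold for all $k\ge2$ and all large $n$, with constants that depend only on the class.

**Theorem 5.1 (Interpolation for Bounded Width).** *Let $\mathcal C$ be the class of orders of width at most $w$, where $w\ge2$. Then $\log\iota_{\mathcal C}(n,k)$ and $\iota^b_{\mathcal C}(n,k)$ are both $\Theta(2^kn^{w-1})$.*

**Proof.** Partition the order into $w$ chains, each numbered from the bottom. For a change $\alpha$ and a chain $c$, let $v_c(\alpha)$ be the value, as in Section 4, of the part of $\alpha$ that lies in $c$.

We claim that if $v_c(\alpha)\le v_c(\alpha^*)$ for all $c$, then every $\beta$ that completes $\alpha$ also completes $\alpha^*$. Write $\alpha=(B,W)$, $\alpha^*=(B^*,W^*)$ and $\beta=(B',W')$. Let $D={\downarrow}(B\cup B')$, so that $W\cup W'\subseteq D$.

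Let $g$ be a maximal element of $B\cup B'$ that lies in $B$, say in chain $c$. Then $g\notin D$, so no atom of $W$ is equal to or above $g$. Hence $v_c(\alpha)$ is the position of $g$, and $B^*$ contains an atom equal to or above $g$. It follows that $B^*\cup B'$ is nonempty and that its shadow contains $D$.

Now let $x\in W^*$ lie in chain $c$. If $v_c(\alpha^*)>0$, then $x\in{\downarrow}B^*$. Otherwise $v_c(\alpha)\le v_c(\alpha^*)<0$, so $W$ contains an atom equal to or above $x$, and $x\in D$. This proves the claim.

The class of a set of changes is therefore determined by the down-set that its value vectors generate. This down-set lies in a grid of dimension $w$ and side $2n+1$. Lemma 2.2 gives $\log q\le2(2n+1)^{w-1}$, and Lemma 3.7 gives the upper bound.

For the lower bound, put $m=\lfloor n/(2w)\rfloor$ and take $w$ mutually incomparable chains
$$a^c_1\succ b^c_1\succ\dots\succ a^c_m\succ b^c_m,\qquad c\in[w].$$
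For $x,y\in[m]^w$, put
$$\alpha_x=(\{a^c_{x_c}:c\in[w]\},\emptyset),\qquad\beta_y=(\emptyset,\{b^c_{y_c}:c\in[w]\}).$$
Their sum is good iff $x\le y$ coordinatewise. An antichain from Lemma 2.2 thus yields a separated diagonal of length at least $m^{w-1}/w$. Now apply Lemma 3.8(1). ∎

**Theorem 5.2 (Real Exponents).** *For every real $\rho\in[1,3/2]\cup[2,\infty)$ there is a hereditary class $\mathcal C$ for which $\log\iota_{\mathcal C}(n,k)$ and $\iota^b_{\mathcal C}(n,k)$ are both $\Theta(2^kn^\rho)$.*

**Proof.** Let $j=\lfloor\rho\rfloor$ and $\sigma=\rho/j$, so that $1\le\sigma\le3/2$.

*The graphs.* For large $t$ we construct a graph $G_t$ on $t$ vertices with no cycles of length 3 or 4. It will have $\Omega(t^\sigma)$ edges, and any $s$ of its vertices will span $O(s^\sigma)$ edges.

Start with the incidence graph of a projective plane, padded with isolated vertices, that has $\Omega(t^{3/2})$ edges. As it has no 4-cycle, any $s$ vertices span at most $s^{3/2}$ edges [Kővári et al., 1954]. This settles $\sigma=3/2$.

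Otherwise, put $\delta=3/2-\sigma$ and $C=\max(6,1/\delta)$, and keep each edge independently with probability $t^{-\delta}$. The probability that some $s$ vertices keep at least $Cs^\sigma$ edges is at most
$$\Big(\frac{et}{s}\Big)^s\Big(\frac eC\Big(\frac st\Big)^{\delta}\Big)^{Cs}\le\big(e(e/C)^C\big)^s\le4^{-s}.$$
These probabilities sum to at most $1/3$. By Chebyshev's inequality, $\Omega(t^\sigma)$ edges survive with probability tending to 1. So $G_t$ exists.

*The orders.* Write $N[u]$ for the closed neighbourhood of $u$ in $G_t$. Let $\Pi_t$ have atoms $a_u,b_u$ for all vertices $u$, with the priorities $a_u\succ b_v$ for $v\notin N[u]$ and no others. Let $\mathcal C$ be the hereditary class generated by the disjoint unions of $j$ copies of $\Pi_t$, for all large $t$.

Two distinct sets $N[u]$ and $N[u']$ meet in $\{u,u'\}$ if this is an edge, and in at most one vertex otherwise.

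*Lower bound.* For edges $f,g$, put
$$\alpha_f=(\{a_u:u\in f\},\emptyset),\qquad\beta_g=(\emptyset,\{b_v:v\notin g\}).$$
The sum is good iff $f=g$. Adding one such change from each copy gives a separated diagonal of length $\Omega(t^{j\sigma})$ on $2jt$ atoms. Take $t=\lfloor n/(2j)\rfloor$ and apply Lemma 3.8(1).

*Upper bound.* Consider a suborder of $\Pi_t$ with at most $n$ atoms. Let $X$ be the set of vertices that index its atoms, and let $V$ be the set of those that index its $b$-atoms. Shadows correspond, with inclusion reversed, to the sets $V\cap\bigcap_{a_u\in B}N[u]$.

Each such set is $V$, or a set $V\cap N[u]$ with $u\in X$, or an edge within $X$, or has at most one element. If such a set is properly contained in $V\cap N[u]$, then it is an edge at $u$ within $X$, a single vertex of $X\cap N[u]$, or empty.

Hence $\pi$ is at most linear in the number of vertices and edges within $X$, and so $\pi=O(n^\sigma)$. Since $\pi$ is multiplicative over disjoint unions, members of $\mathcal C$ with at most $n$ atoms have $\pi=O(n^\rho)$. Lemmas 3.6 and 3.7 finish the proof. ∎

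## 6 Summary

We determined what becomes of Amir's interpolation theorem between propositional theories when both theories have their own minimized and fixed atoms and these are subject to priorities. For a hereditary class of priority orders, the shared atoms bound the size of an interpolant exactly when matchings, crowns, swaps and ladders all have bounded length. Ladders alone make the size polynomial. Crowns or swaps make it at least exponential, and matchings make it doubly exponential. For priority levels and for orders of bounded width we found the exact exponents.

Some questions remain. We do not know which exponents between $3/2$ and $2$ occur in Theorem 5.2. The lower bounds of Theorem 3.9 and Section 5 use private fixed atoms. We removed these for priority levels, but the classification of all hereditary classes without fixed atoms may be different. Finally, our upper bounds are attained by tables of records. Can they also be attained by circumscribed theories of comparable size?

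## References

- E. Amir. Interpolation theorems for nonmonotonic reasoning systems. *NMR*, 2002. arXiv:cs/0207064.
- P. Bonatti, C. Lutz and F. Wolter. The complexity of circumscription in description logic. *JAIR* 35, 2009.
- G. Brewka. Preferred subtheories: an extended logical framework for default reasoning. *IJCAI*, 1989.
- M. Cadoli, T. Eiter and G. Gottlob. Complexity of propositional nested circumscription and nested abnormality theories. *ACM TOCL* 6, 2005.
- W. Craig. Linear reasoning. A new form of the Herbrand–Gentzen theorem. *J. Symbolic Logic* 22, 1957.
- J. de Kleer and K. Konolige. Eliminating the fixed predicates from a circumscription. *Artificial Intelligence* 39, 1989.
- G. Ding, B. Oporowski, J. Oxley and D. Vertigan. Unavoidable minors of large 3-connected binary matroids. *J. Combin. Theory B* 66, 1996.
- D. Gabbay, D. Pearce and A. Valverde. Interpolable formulas in equilibrium logic and answer set programming. *JAIR* 42, 2011.
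- D. Gabbay and K. Schlechta. Semantic interpolation. arXiv:0906.4082, 2009.
- G. Gottlob, R. Pichler and F. Wei. Bounded treewidth as a key to tractability of knowledge representation and reasoning. *Artificial Intelligence* 174, 2010.
- B. Grosof. Generalizing prioritization. *KR*, 1991.
- M. Jakl, R. Pichler and S. Woltran. Answer-set programming with bounded treewidth. *IJCAI*, 2009.
- P. Koopmann, C. Wernhard and F. Wolter. Interpolation in classical propositional logic. arXiv:2508.11449, 2025.
- T. Kővári, V. T. Sós and P. Turán. On a problem of K. Zarankiewicz. *Colloq. Math.* 3, 1954.
- E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
- M. Lampis, S. Mengel and V. Mitsou. QBF as an alternative to Courcelle's theorem. *SAT*, 2018.
- V. Lifschitz. Computing circumscription. *IJCAI*, 1985.
- G. Moshkovitz and A. Shapira. Ramsey theory, integer partitions and a new proof of the Erdős–Szekeres theorem. *Advances in Mathematics* 262, 2014.
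- Y. Wang, K. Wang, Z. Wang and Z. Zhuang. Knowledge forgetting in circumscription: a preliminary report. *AAAI*, 2015.
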